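# Exact sampling theorems for Orthogonal Matching Pursuit: the strong phase transition at high undersampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We determine how many Gaussian measurements Orthogonal Matching Pursuit (OMP) needs in order to recover every $k$-sparse vector of length $N$, as $k$ and $N/k$ grow. Sharp thresholds are given in three settings: a) with $ck$ steps, $c>1$, the threshold is $\gamma^{omp}(c)\,k\log(N/k)$ for an explicit function $\gamma^{omp}$, and above it recovery is stable; b) with no limit on the number of steps it is $\gamma_*k\log(N/k)$, where $\gamma_*=6.671\ldots$; c) with $k+t$ steps, $t$ fixed, it is $2k^2\log(N/k)/(t+1)$. The constant $\gamma_*$ is already attained with $2.51k$ steps. It exceeds the constant $2e$ that suffices for $\ell^1$-minimization, although the two algorithms share the constant $2$ for a single vector.*

## 1. Introduction

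Compressed sensing algorithms are commonly compared by the number of measurements they need. Let $\chi^N(k)$ be the set of vectors in $\mathbb R^N$ with at most $k$ nonzeros, and let $A$ be an $n\times N$ matrix with independent $\mathcal N(0,1/n)$ entries. The *strong* phase transition of an algorithm is the value of $n$ at which one draw of $A$ starts to work for all $x\in\chi^N(k)$ simultaneously. This article locates that transition for OMP.

Write $a_j$ for the columns of $A$, write $A_T$ for the submatrix indexed by $T$, and let $P_T$ be the orthogonal projector onto the orthogonal complement of the range of $A_T$. Given $y=Ax+e$, OMP starts from $T=\emptyset$. Each step forms the residual $r=P_Ty$ and adds to $T$ an index maximizing $|\langle a_j,r\rangle|$. It stops early if $r=0$. The output $\hat x$ is the least squares solution supported on $T$.

For one vector chosen independently of $A$, Tropp and Gilbert [14] showed that $k$ steps and $O(k\log N)$ measurements suffice. Fletcher and Rangan [9] obtained the constant $2$. Uniform recovery is different, because $x$ may depend on $A$. With $k$ steps it is guaranteed by restricted isometry constants (RICs) of order $k^{-1/2}$ [11], and Rauhut [12] showed that it fails for random matrices with $O(k\log N)$ rows. Zhang [16] proved that a constant multiple of $k$ steps restores the order $k\log(N/k)$; see also [6]. Wang and Shim [15] reduced the multiple to $2.8$, for sufficiently small RICs.

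Such guarantees become numerical sampling theorems when combined with RIC bounds [2, 3]. In this way Bah and Tanner [1] found that $332\,k\log(N/n)$ measurements suffice for OMP with $31k$ steps as $n/N\to0$. They also found that $2k(k-1)[3+2\log N+\log n-3\log k]$ suffice with $k$ steps. These conditions are only sufficient, and sharper analyses of greedy methods, such as [5], assume that $x$ is independent of $A$. To our knowledge, no matching upper and lower bounds have been published for the strong transition of OMP.

We consider the limit

$$k\to\infty,\qquad \frac Nk\to\infty,\qquad \frac{n}{k\log(N/k)}\to\gamma\in(0,\infty), \tag{1}$$

with no other relation between $k$ and $N$. An event holds *with overwhelming probability* if its complement has probability exponentially small in $n$.

**Definition 1.** For $s\ge0$ let

$$\hat q(s)=\frac{2}{1+\sqrt{1+4s}},\qquad \psi(s)=\hat q(s)-1-2\log\hat q(s).$$

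Let $q_*=0.5475\ldots$ be the root in $(0,1)$ of $-2\log q=1+(1-q)^2$, and put

$$s_*=\frac{1-q_*}{q_*^2}=1.509\ldots,\qquad \gamma_*=\frac2{q_*^2}=6.671\ldots.$$

Define

$$\gamma^{omp}(c)=\begin{cases}2c/\psi(c-1),&1<c\le1+s_*,\\ \gamma_*,&c\ge1+s_*.\end{cases}$$

**Theorem 2 ($ck$ steps).** *Fix $c>1$. In the limit (1) the following hold with overwhelming probability.*

1. *If $\gamma>\gamma^{omp}(c)$, then for every $x\in\chi^N(k)$ and every $e\in\mathbb R^n$, the output of OMP after $\lceil ck\rceil$ steps satisfies $\|\hat x-x\|_2\le K\|e\|_2$. The constant $K$ depends only on $c$ and $\gamma$.*
2. *If $\gamma<\gamma^{omp}(c)$, then some $x\in\chi^N(k)$ is not recovered from $y=Ax$ in $\lceil ck\rceil$ steps.*

The function $\gamma^{omp}$ is constant beyond $c=1+s_*$. The next theorem shows that this saturation persists even when OMP may take all $n$ steps, and that the failure is nearly total.

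**Theorem 3 (unlimited steps).** *Fix $\gamma<\gamma_*$ and $\nu>0$. In the limit (1), with overwhelming probability there is a vector $x$ with $k$ equal nonzero entries such that OMP, run on $y=Ax$ until the residual vanishes, selects fewer than $\nu k$ indices of the support of $x$.*

At the other extreme, each of the first few additional steps saves a constant fraction of the measurements.

**Theorem 4 ($k+t$ steps).** *Fix an integer $t\ge0$. Let $k\to\infty$, $N/k\to\infty$ and $n\le N$, with $n/(k^2\log(N/k))\to\gamma'\in(0,\infty)$. The probability that OMP recovers every $x\in\chi^N(k)$ from $Ax$ in $k+t$ steps tends to one if $\gamma'>2/(t+1)$, and to zero if $\gamma'<2/(t+1)$.*

An RIC measures the worst distortion of a single sparse vector, so an analysis based on it must allow that distortion at every step. We use instead the large deviation rate $\operatorname{tr}M-\dim M-\log\det M$ of a Wishart matrix. It limits the *total* distortion in all the directions that a run of OMP visits. A deterministic argument finds the least total distortion that can produce a given number of wrong selections. A second moment argument shows that the extremal configuration of columns occurs in $A$.

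For submatrices of fixed size, a related limit theorem was obtained by Dong, Jiang, Pham and Yao [7]. Our existence proof borrows two ideas from random graphs: testing every subconfiguration, as in Bollobás [4], and combining a second moment with concentration, as in Frieze [10].

### 1.1 Compressed sensing sampling theorems

The sampling theorems of [1] concern proportional growth, $n/N\to\delta$ and $k/n\to\rho$, along the path $\rho_\gamma(\delta)=1/(\gamma\log(1/\delta))$. In that form our results read as follows.

**Corollary 5.** *Fix $c>1$ and $\gamma\neq\gamma^{omp}(c)$. For all sufficiently small $\delta$, in the limit $n/N\to\delta$, $k/n\to\rho_\gamma(\delta)$, the probability that OMP with $\lceil ck\rceil$ steps recovers all of $\chi^N(k)$ tends to one if $\gamma>\gamma^{omp}(c)$ and to zero otherwise.*

**Corollary 6.** *Fix $2e<\gamma<\gamma_*$. For all sufficiently small $\delta$, in the same limit and with probability tending to one, $\ell^1$-minimization recovers all of $\chi^N(k)$, while some vector in $\chi^N(k)$ is not recovered by OMP in any number of steps.*

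## 2. Accuracy of main results

### 2.1 Values of the threshold

| $c$ | $1.1$ | $1.25$ | $1.5$ | $2$ | $\ge2.51$ |
|---|---|---|---|---|---|
| $\gamma^{omp}(c)$ | $24.07$ | $12.20$ | $8.43$ | $6.89$ | $6.67$ |

The sufficient constant $332$ for $31k$ steps is thus about fifty times the true one. For uniform recovery OMP needs at least $22\%$ more measurements than $\ell^1$-minimization.

We record some elementary facts. Since $s\hat q^2+\hat q=1$,

$$\psi(s)=\min_{q>0}\,[\,q-1+\log(s+1/q)\,],\qquad \psi'(s)=\hat q(s)^2, \tag{2}$$

and the minimum is attained at $\hat q(s)$. Hence $\psi$ is increasing and strictly concave. The ratio $\psi(s)/(1+s)$ increases until it equals $\psi'(s)$, which happens at $s_*$, where $\hat q(s_*)=q_*$. So $\gamma^{omp}$ is continuous and nonincreasing.

As $c\to1$ we have $\gamma^{omp}(c)\sim2/(c-1)$, and the formal substitution $c=1+(t+1)/k$ gives the threshold of Theorem 4. We do not treat the intermediate range $1\ll t\ll k$. The results identify leading constants and give no rate of convergence in $N/k$.

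### 2.2 Proof of the compressed sensing corollaries

Suppose Corollary 5 fails along a sequence $\delta_j\to0$. For each $j$ we can then choose an arbitrarily large instance $(k_j,n_j,N_j)$ on which the asserted event fails with probability at least $1/n_j$. If these instances are large enough they satisfy (1), which contradicts Theorem 2.

The same argument applied to Theorem 3 gives the statement about OMP in Corollary 6. For the other statement, Donoho and Tanner [8] proved that $\ell^1$-minimization recovers all of $\chi^N(k)$ with probability tending to one when $\rho<\rho_S(\delta)$, where $\rho_S(\delta)\sim1/(2e\log(1/\delta))$ as $\delta\to0$. ∎

## 3. Proofs of Theorems 2–4

Put $\ell=\log(N/k)$ and $\tau=2/\gamma$, so that $k\ell=\tau n/2+o(n)$ and $k=o(n)$ in the limit (1). Unmarked norms are Euclidean or operator norms.

Let $\varphi(\lambda)=\lambda-1-\log\lambda$. For a positive definite matrix $M$ with eigenvalues $\lambda_i$, define $\mathcal D(M)=\sum_i\varphi(\lambda_i)$. The function $\varphi$ is convex and satisfies $\varphi(\lambda)\ge(\lambda-1)^2/(2\max(1,\lambda))$. Therefore, for unit vectors $v$,

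$$\mathcal D(M)\ge\varphi(v^TMv),\qquad \mathcal D(M)\ge\frac{\|M-I\|_F^2}{2\max(1,\|M\|)}. \tag{3}$$

We use the same letter for a subspace $V\subset\mathbb R^N$ and for a matrix whose columns are an orthonormal basis of it, and write $\mathcal D(V)=\mathcal D(V^TA^TAV)$.

Suppose $V=V_0\oplus\dots\oplus V_m$ is an orthogonal sum on which $A$ is injective. Let $Q_i$ project onto the orthogonal complement of $A(V_0+\dots+V_{i-1})$ in $A(V_0+\dots+V_i)$. Splitting the trace, and factoring the determinant into Schur complements, gives

$$\mathcal D(V)=\sum_i\mathcal D(V_i^TA^TQ_iAV_i)+\sum_{i<j}\|Q_iAV_j\|_F^2. \tag{4}$$

All terms are nonnegative, and the first is $\mathcal D(V_0)$.

### 3.1 The Gram matrices that occur in $A$

Call $A$ *$(b,d,\epsilon)$-regular* if

$$\mathcal D(V)\le\tau|J|/k+\epsilon\quad\text{whenever } V\subset\mathbb R^J,\ |J|\le bk,\ \dim V\le d. \tag{5}$$

We always take $\epsilon\le1$. The case $\dim V=1$ then gives a constant $\Lambda=\Lambda(\tau,b)\ge1$ such that

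$$\Lambda^{-1}\|u\|^2\le\|Au\|^2\le\Lambda\|u\|^2\quad\text{if $u$ has at most $bk$ nonzeros}. \tag{6}$$

**Lemma 7.** *For fixed $b,d,\epsilon$, the matrix $A$ is $(b,d,\epsilon)$-regular with overwhelming probability.*

*Proof.* Fix $V$ of dimension $m\le d$ and apply (4) with one-dimensional summands. This shows that $\mathcal D(V)$ is distributed as
$$\sum_{i=0}^{m-1}\varphi(\chi^2_{n-i}/n)+\chi^2_{m(m-1)/2}/n,$$
with independent terms. By the formula for the chi-squared density, each term $Z$ satisfies $\mathbb E\,e^{\vartheta nZ/2}=e^{o(n)}$ for every fixed $\vartheta\in(0,1)$. Hence, uniformly for bounded $u$,

$$\operatorname{Prob}(\mathcal D(V)\ge u)\le e^{-nu/2+o(n)}. \tag{7}$$

There are at most $(eN/j)^j\le e^{j\ell+k}$ sets $J$ of size $j$. For fixed $\zeta\le1/4$, the orthonormal $m$-frames in $\mathbb R^J$ have a $\zeta$-net of size $e^{O(k)}=e^{o(n)}$. A union bound gives (5), with $\epsilon/2$ in place of $\epsilon$, on all these nets.

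The nets with $m=1$ bound $\|A_J\|$ by a constant independent of $\zeta$. So each matrix $V^TA^TAV$ is within $O(\zeta)$ of the corresponding matrix for a net point. The latter lies in the compact set $\{\mathcal D\le\tau b+1\}$ of positive definite matrices. For small $\zeta$, continuity of $\mathcal D$ gives (5). ∎

The converse says that a configuration occurs if none of its parts violates (5). Given $M$, fix $M$ disjoint pools of $N'=\lfloor N/M\rfloor$ column indices. A *transversal* is an ordered set containing one index from each pool.

**Lemma 8.** *Let $k\le M\le bk$. Let $\Gamma$ be an $M\times M$ positive definite matrix such that $\|\Gamma\|$, $\|\Gamma^{-1}\|$ and $\operatorname{rank}(\Gamma-I)$ are bounded independently of $n$. Suppose that*
$$\mathcal D(\Gamma_{UU})\le\tau|U|/k\quad\text{for all }U\subset\{1,\dots,M\}.$$
*Then for each $\epsilon>0$, with overwhelming probability some transversal $J$ satisfies $\|A_J^TA_J-\Gamma\|\le\epsilon$.*

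*Proof.* Fix a small $\zeta>0$. Let $\mathcal E_J$ be the event $\|A_J^TA_J-\Gamma\|\le\zeta$, and let $X$ count the transversals for which it holds.

Consider the tilted law under which the rows of $A_J$ are independent $\mathcal N(0,\Gamma/n)$. Under this law $\mathcal E_J$ has probability tending to one, because $M=o(n)$. For the columns in positions $U$, the log-likelihood ratio of the tilted law to the original one is

$$\frac n2\Big[\operatorname{tr}\big((I-\Gamma_{UU}^{-1})A_U^TA_U\big)-\log\det\Gamma_{UU}\Big].$$

By the rank hypothesis this equals $\frac n2\mathcal D(\Gamma_{UU})+O(\zeta n)$ on $\mathcal E_J$. Consequently

$$\operatorname{Prob}(\mathcal E_J)=e^{-\frac n2\mathcal D(\Gamma)+O(\zeta n)},\qquad \operatorname{Prob}(\mathcal E_J\mid A_U)\le e^{-\frac n2[\mathcal D(\Gamma)-\mathcal D(\Gamma_{UU})]+O(\zeta n)}.$$

Group pairs of transversals by the set $U$ of positions in which they agree. Since $\log N'=\ell+O(1)$ and $2^M=e^{o(n)}$,

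$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_U(N')^{-|U|}e^{\frac n2\mathcal D(\Gamma_{UU})+O(\zeta n)}\le e^{O(\zeta n)}.$$

Thus $\operatorname{Prob}(X>0)\ge e^{-O(\zeta n)}$. By Gaussian concentration, with probability at least $1-e^{-\zeta n}$ the matrix $A$ is within Frobenius distance $O(\sqrt\zeta)$ of a matrix with $X>0$. Some transversal then satisfies $\|A_J^TA_J-\Gamma\|=O(\sqrt\zeta)$. ∎

### 3.2 Short windows of an OMP run

A union bound over the order of the selections would cost a factor $e^{\Theta(k\log k)}$, which we cannot afford. The next lemma describes a short stretch of a run using only the *set* of indices selected in it.

Let $A$ be $(b,d,\epsilon)$-regular, fix $0<\eta\le1/(10\Lambda)$, and put $w=\lceil\eta^5k\rceil$. Take an initial segment of a run, and a set $J$ of size at most $bk$ containing its selections. Cut the segment into $p=O(\eta^{-5})$ *windows* of $w$ consecutive steps, the last possibly shorter. Let $W_i$ be the set selected in window $i$, and let $T_i=W_1\cup\dots\cup W_i$.

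Window $i$ is *good* if it has full length and $\|(A_J^TA_J-I)_{J,W_i}\|\le\eta^2/2$. Define

$$H_i=A_{W_i}^TP_{T_{i-1}}A_{W_i},\qquad h^i=H_i^{-1}A_{W_i}^TP_{T_{i-1}}y .$$

From now on $d$ is taken sufficiently large in terms of $b$ and $\eta$, and then $k$ is taken sufficiently large. Implied constants never depend on $\eta$, $d$ or $\epsilon$.

**Lemma 9.** *The windows that are not good contain $O(\eta)k$ steps in total. In a good window, $\|H_i-I\|\le\eta^2$. If moreover $\|A^Tr\|_\infty\ge m>0$ at every step of that window, then*

$$\|h^i_G\|^2\ge(|G|-9\eta w)\,m^2\quad\text{for every }G\subset W_i. \tag{8}$$

*Proof.* Put $X=A_J^TA_J-I$. Choose unit vectors $u_i\in\mathbb R^{W_i}$ with $\|Xu_i\|=\|X_{J,W_i}\|$; they are orthonormal. Apply (3) and (5) to the span of all the $u_i$ and $Xu_i$. This gives $\sum_i\|X_{J,W_i}\|^2=O(1)$, so only $O(\eta^{-4})$ windows are not good. In a good window, $\|H_i-I\|\le\eta^2/2+\Lambda\eta^4/4\le\eta^2$.

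For (8), drop the index $i$. After $t$ steps of the window, let $U\subset W$ be the set not yet selected. Let $H^U$ be the Schur complement of $H$ on $U$, so that $\|H^U-I\|\le\eta^2$. The correlations of the current residual with the columns in $U$ form the vector $H^Uh_U$.

The quantity $R_t=h_U^TH^Uh_U$ is the decrease in $\|r\|^2$ still to come in the window. Each step lowers it by at least $\|A^Tr\|_\infty^2/(1+\eta^2)$. In particular,

$$R_t\ge(w-t)m^2/(1+\eta^2). \tag{9}$$

Let $E(j)$ be the sum of the $j$ smallest squared entries of $h$, interpolated linearly to a convex function on $[0,w]$. Let $\pi_t$ be the least solution of $E(\pi_t)=(1-2\eta)R_t$. For $t<w$, let $g>0$ be the left derivative of $E$ at $\pi_t$.

The entries with $h_j^2<g$ have total square at most $E(\pi_t)\le(1-\eta)\|h_U\|^2$. So the set $B=\{j\in U:h_j^2\ge g\}$ satisfies $\|h_B\|^2\ge\eta\|h_U\|^2$, and

$$\|(H^Uh_U)_B\|\ge\|h_B\|-\eta^2\|h_U\|\ge(1-\eta)\|h_B\|.$$

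Some correlation therefore has square at least $(1-\eta)^2g$, which gives $R_t-R_{t+1}\ge(1-3\eta)g$. By convexity of $E$, we get $\pi_t-\pi_{t+1}\ge1-5\eta$. Hence $\pi_t\le w-t+5\eta w$.

We may assume $|G|>9\eta w$ and $\eta w\ge1$. Choose $t$ with $w-t=\lfloor|G|-5\eta w\rfloor$. Then $\|h_G\|^2\ge E(|G|)\ge E(\pi_t)=(1-2\eta)R_t$, and (9) gives (8). ∎

### 3.3 Theorem 2, Part 1: recovery

Put $s=\min(c-1,s_*)$, so the hypothesis is $\tau(1+s)<\psi(s)$. Fix a small $\eta$ and assume that $A$ is $(c+2,d,\eta)$-regular. The rest of the proof is deterministic.

Let $S$ be the support of $x$, and call a selection *false* if it is not in $S$. We claim that the final selected set $T$ satisfies

$$\|x_{S\setminus T}\|\le\eta^{-6}\|e\|. \tag{10}$$

This suffices, since $\|A(\hat x-x)\|\le\|y-Ax_T\|+\|e\|\le(\sqrt\Lambda\,\eta^{-6}+2)\|e\|$ and (6) applies to $\hat x-x$.

Suppose (10) fails. Then the residual never vanishes, by (6), and OMP makes at least $\lceil sk\rceil$ false selections. Consider the run up to the $\lceil sk\rceil$-th of them. Form windows with $J=S\cup T_p$, so that $|J|\le(1+s)k+1$.

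Let $S_i=W_i\cap S$ and $F_i=W_i\setminus S$. Let $\sigma_i=\|x_{S\setminus T_i}\|>\eta^{-6}\|e\|$, and put $v_i=x_{S\setminus T_i}/\sigma_i$ and $u_i=x_{S_i}/\|x_{S_i}\|$. Define

$$q_i=\|P_{T_i}Av_i\|^2,\qquad \tilde q_i=\|P_{T_{i-1}\cup S_i}Av_i\|^2,\qquad \bar q_i=\min(\tilde q_i,1),$$

$$\alpha_i=\tilde q_i-q_i,\qquad \alpha_i'=\|P_{T_{i-1}}Av_i\|^2-\tilde q_i,\qquad \beta_i=\|P_{T_{i-1}}Au_i\|^2 .$$

If $S_i$ is empty, omit $u_i$ and set $\beta_i=1$. By (6), $q_i$ and $\tilde q_i$ lie in $[\Lambda^{-1},\Lambda]$.

**Step 1: the total distortion is bounded.** We show that

$$\varphi(q_p)+\sum_{i=1}^p\big(\alpha_i+\alpha_i'+\varphi(\beta_i)\big)\le\tau(1+s)+2\eta. \tag{11}$$

Order the blocks of $J$ as $S_1,F_1,\dots,S_p,F_p,S\setminus T_p$. List the vectors $u_i$ and $v_i$. Add to the list the coefficient vectors of the projections of $Au_i$ and $Av_i$ onto the columns in each initial union of blocks. To each block attach the span of the restrictions of the listed vectors to that block. The sum $V$ of these spaces has dimension bounded in terms of $p$.

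By construction, the projections just mentioned are unchanged if each block is replaced by its subspace. Now apply (4) to $V$. The unit vector $v_i$ lies in the sum of the spaces that follow $F_i$. So the off-diagonal terms in the rows of $S_i$ and $F_i$ contribute at least $\alpha_i'$ and $\alpha_i$ respectively. By (3), the diagonal terms of $S_i$ and $S\setminus T_p$ are at least $\varphi(\beta_i)$ and $\varphi(q_p)$. Thus (5) gives (11).

**Step 2: false selections require distortion.** We show that in a good window

$$\frac{|F_i|}k\le\frac{\alpha_i}{\bar q_i^{\,2}}+O(\eta)\frac wk. \tag{12}$$

Goodness and (6) imply that every $u\in\mathbb R^J$ satisfies
$$\|u_{W_i}\|^2+\|Au_{J\setminus W_i}\|^2\le(1+\Lambda\eta^2)\|Au\|^2.$$
Let $T$ be the selected set at some time in the window, and let $\sigma=\|x_{S\setminus T}\|\ge\sigma_i$. Applying the last inequality to the coefficient vector of $P_TAx_{S\setminus T}$ gives

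$$(1+\Lambda\eta^2)\|P_TAx\|^2\ge\|x_{W_i\setminus T}\|^2+\tilde q_i\sigma_i^2\ge\bar q_i\sigma^2 .$$

Therefore

$$\sqrt k\,\sigma\|A^Tr\|_\infty\ge\langle Ax_{S\setminus T},r\rangle\ge\|P_TAx\|^2-\sqrt\Lambda\,\sigma\|e\|\ge(1-\eta)\bar q_i\sigma^2 .$$

So (8) holds with $m=(1-\eta)\bar q_i\sigma_i/\sqrt k$. On the other hand, taking the Schur complement of $H_i$ on $F_i$,

$$(1-\eta^2)\|h^i_{F_i}\|^2\le\|(P_{T_{i-1}\cup S_i}-P_{T_i})y\|^2\le\sigma_i^2(\sqrt{\alpha_i}+\eta^6)^2 .$$

Comparing this with (8) for $G=F_i$ proves (12).

Put $\Delta_i=\min(|F_i|/k,\ \alpha_i/\bar q_i^{\,2})$ for every window. By (12) and Lemma 9,

$$\sum_i\Delta_i\ge s-O(\eta). \tag{13}$$

**Step 3: a potential.** For $q>0$ and $u\ge0$ define

$$\Psi(q,u)=\min_{0<q'\le q}\,[\,q'-1+\log(u+1/q')\,].$$

The minimizer is $q'=\min(q,\hat q(u))\le1$. Hence $\Psi(q,u)\ge\psi(u)$, and $\Psi(q,0)=\varphi_-(q)$, where $\varphi_-(q)=\varphi(\min(q,1))$. The function $\Psi$ is continuously differentiable, with

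$$\partial_q\Psi=1-\frac1{q'(1+uq')}\in[\varphi_-'(q),0],\qquad \partial_u\Psi=q'^2(1-\partial_q\Psi). \tag{14}$$

On the segment from $(q_i,u)$ to $(\tilde q_i,u+\Delta_i)$ we have $q'^2\Delta_i\le\alpha_i$. By (14), $\alpha_i\partial_q\Psi+\Delta_i\partial_u\Psi\le\alpha_i$ there, so

$$\Psi(\tilde q_i,u+\Delta_i)\le\Psi(q_i,u)+\alpha_i. \tag{15}$$

Next we account for the true selections. Write $v_{i-1}=\xi_1u_i+\xi_2v_i$, where $\xi\in\mathbb R^2$ is a nonnegative unit vector. Split $P_{T_{i-1}}Av_{i-1}$ into its components in and orthogonal to the range of $P_{T_{i-1}}A_{S_i}$. This gives

$$q_{i-1}\ge\big(\xi_1\sqrt{\beta_i}-\xi_2\sqrt{\alpha_i'}\big)^2+\xi_2^2\bar q_i=\|Z\xi\|^2,\qquad Z=\begin{pmatrix}\sqrt{\beta_i}&-\sqrt{\alpha_i'}\\0&\sqrt{\bar q_i}\end{pmatrix}.$$

Since $\varphi_-$ is nonincreasing and at most $\varphi$, (3) yields
$$\varphi_-(q_{i-1})\le\mathcal D(Z^TZ)=\varphi(\beta_i)+\alpha_i'+\varphi_-(\tilde q_i).$$
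The first part of (14) then gives, for every $u\ge0$,

$$\Psi(q_{i-1},u)\le\Psi(\tilde q_i,u)+\alpha_i'+\varphi(\beta_i). \tag{16}$$

Start from $\Psi(q_p,0)\le\varphi(q_p)$ and apply (15) and (16) for $i=p,\dots,1$. By (11),

$$\psi\Big(\sum_i\Delta_i\Big)\le\Psi\Big(q_0,\sum_i\Delta_i\Big)\le\tau(1+s)+2\eta .$$

For small $\eta$ this contradicts (13) and $\tau(1+s)<\psi(s)$. Thus (10) holds. ∎

### 3.4 Theorem 2, Part 2: failure

We find a support $S$ together with a set $F$ of decoy columns that OMP prefers to it.

**Lemma 10.** *Suppose $s>0$ and $\gamma<\gamma^{omp}(1+s)$. Put $f=\lfloor sk\rfloor$, and fix a sufficiently small $\theta>0$. There is a deterministic vector $z\in\mathbb R^f$ for which, with overwhelming probability, some transversal $(S,F)$ with $|S|=k$ and $|F|=f$ has the following properties. Let $x$ equal $k^{-1/2}$ on $S$ and zero elsewhere, and regard $z$ as supported on $F$. Then*

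$$\mathcal D(\operatorname{span}\{x,z\})\ge\tau(1+s)-O(\theta), \tag{17}$$

*and OMP on $y=Ax$ reaches a set $T$ with*

$$|F\setminus T|\le3\sqrt\theta\,k,\qquad |T\setminus F|<\theta k,\qquad \|P_Ty\|^2\le e^{-\tau s}+O(\sqrt\theta). \tag{18}$$

*The implied constants depend only on $\tau$ and $s$.*

*Proof.* **Step 1: the intended trajectory.** Put $g(\lambda)=\lambda\max(\lambda,\tau)$. For $\mu\ge0$ and $\lambda_0\in(0,1]$, let

$$\lambda'(u)=-(1+\mu)g(\lambda(u)),\quad\lambda(0)=\lambda_0,\qquad G(u)=\lambda_0-1-\log\lambda(u)-\tau(1+u).$$

Then $G'=(1+\mu)\max(\lambda,\tau)-\tau\ge0$. We first choose $\lambda_0$ so that $G(s)<0$ when $\mu=0$.

- Suppose $\hat q(s)^2\ge\tau$. The hypothesis then forces $s\le s_*$. Take $\lambda_0=\hat q(s)$. On $[0,s]$ we have $\lambda(u)=1/(u+1/\lambda_0)\ge\tau$, and $G(s)=\psi(s)-\tau(1+s)<0$.
- Suppose $\hat q(s)^2<\tau$. Then $\tau>q_*^2$, by the hypothesis if $s\ge s_*$ and by monotonicity of $\hat q$ otherwise. Take $\lambda_0=\min(\sqrt\tau,1)$. If $\tau\ge1$ then $G\equiv-\tau$. If $\tau<1$, then $G$ increases until $\lambda=\tau$ and afterwards equals $2\sqrt\tau-2-\log\tau-\tau$. This expression is decreasing in $\tau$ and vanishes at $q_*^2$, so it is negative.

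Since $\lambda(s)\le e^{-(1+\mu)\tau s}$, we have $G(s)\to\infty$ as $\mu\to\infty$. Fix $\mu>0$ with $G(s)=0$. Then $G\le0$ on $[0,s]$.

**Step 2: the columns.** Define $z_j>0$ by $z_j^2=\lambda((j-1)/k)-\lambda(j/k)$. This sequence is decreasing, and

$$(1+\mu)\,g(\lambda(j/k))/k\le z_j^2=O(1/k). \tag{19}$$

With $x=k^{-1/2}(1,\dots,1)^T$, set

$$\Gamma=\begin{pmatrix}I-(1-\lambda_0)xx^T&xz^T\\zx^T&I\end{pmatrix}.$$

This matrix is the identity outside a two-dimensional subspace. On that subspace its entries are bounded and its determinant is $\lambda(f/k)\ge\lambda(s)>0$.

Let $U$ consist of $ak$ of the first $k$ positions and a subset $F'$ of the last $f$. Then

$$\mathcal D(\Gamma_{UU})=-a(1-\lambda_0)-\log\big(1-a(1-\lambda_0+\|z_{F'}\|^2)\big).$$

This is convex in $a\in[0,1]$ and vanishes at $a=0$. Since $z$ is decreasing and $G\le0$,

$$\mathcal D(\Gamma_{UU})\le a\big[\lambda_0-1-\log\lambda(|F'|/k)\big]\le a\tau(1+|F'|/k)\le\tau|U|/k .$$

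Put $\eta=\theta^2$ and $\epsilon=\eta^3$. By Lemmas 7 and 8, we may assume that $A$ is $(s+3,d,\epsilon)$-regular and that some transversal $(S,F)$ has Gram matrix within $\epsilon$ of $\Gamma$. Because $G(s)=0$,

$$\mathcal D(\operatorname{span}\{x,z\})\ge\tau(1+s)-O(\epsilon). \tag{20}$$

This proves (17).

**Step 3: the other columns.** Call a selection *stray* if it is not in $F$. Run OMP in whole windows. Stop once it has made at least $f-2\sqrt\theta k$ steps or at least $\theta k$ stray selections. (Step 4 shows that the residual does not vanish meanwhile.)

Let $S_i=W_i\cap S$ and $E_i=W_i\setminus(S\cup F)$, with unions $S'$ and $E$. Then
$$\omega:=(|S'|+|E|)/k\le2\theta.$$
Our aim is to prove $\omega<\theta$. Good windows are defined using $J=S\cup F\cup E$.

By (20), the columns in $S\cup F$ already use almost all the distortion that (5) allows them. Precisely, if $\operatorname{span}\{x,z\}\subset V_0\subset\mathbb R^{S\cup F}$ and $V'\subset\mathbb R^E$, with total dimension at most $d$, then

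$$\mathcal D(V_0\oplus V')-\mathcal D(V_0)\le\tau|E|/k+O(\epsilon). \tag{21}$$

We draw two consequences. Let $r_i$ be the residual at the start of window $i$. The first is

$$\sum_i\frac{\|A_{E_i}^Tr_i\|^2}{\|r_i\|^2}\le\frac{\tau|E|}k+O(\epsilon). \tag{22}$$

To see this, use the blocks $S\cup F,E_1,\dots,E_p$. Let their spaces $V_0,\dots,V_p$ be spanned by the restrictions of the coefficient vectors of all the $r_i$. Add $x,z$ to $V_0$, and add $A_{E_i}^Tr_i$ to $V_i$. Then $r_i\in A(V_0+\dots+V_{i-1})$, so the $i$th term of (22) is at most $\sum_{j<i}\|Q_jAV_i\|_F^2$. Now apply (4) and (21).

The second is that, for disjoint sets $U_1,\dots,U_p\subset S\cup F$,

$$\sum_i\|A_E^TA_{U_i}\|^2=O(\theta). \tag{23}$$

Here choose unit vectors $u_i\in\mathbb R^{U_i}$ attaining these norms. Let $V_0$ be spanned by $x$, $z$ and the $u_i$, and let $V'$ be spanned by the vectors $A_E^TAu_i$. The sum is at most $\Lambda\|Q_0AV'\|_F^2$, which (4) and (21) bound by $O(\theta)$.

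**Step 4: the decoys stay attractive.** Let $T$ be the selected set at any time in this run. Put

$$\lambda_T=\lambda_0-\|z_{F\cap T}\|^2\ge\lambda(s),\qquad r^\circ=A(x-z_{F\cap T}).$$

The form of $\Gamma$ gives $\|r^\circ\|^2=\lambda_T+O(\epsilon)$. Together with (23) it also gives

$$A_S^Tr^\circ=\lambda_Tx+O(\epsilon),\qquad A_F^Tr^\circ=z_{F\setminus T}+O(\epsilon),\qquad A_E^Tr^\circ=O(\sqrt\theta),$$

where vector errors are in Euclidean norm. Hence $\|A_T^Tr^\circ\|=O(\sqrt\theta)$. The true residual is therefore $r=P_Tr^\circ=r^\circ-A\xi$, with $\xi$ supported on $T$ and $\|\xi\|=O(\sqrt\theta)$. It follows that

$$\|r\|^2=\lambda_T+O(\theta),\qquad A_{F\setminus T}^Tr=z_{F\setminus T}+O(\sqrt\theta), \tag{24}$$

and, for $U\subset S\setminus T$,

$$A_U^Tr=\big(\lambda_T+O(\sqrt\theta)\big)x_U-A_U^TA_E\xi_E+O(\epsilon). \tag{25}$$

At least $\lceil\sqrt\theta k\rceil$ decoys are still unselected. Take the first $\lceil\sqrt\theta k\rceil$ of them, and let $j$ be the position of the last. Then $\lambda_T\le\lambda(j/k)+O(\sqrt\theta)$. By (24), one of them has correlation at least $z_j-O(\theta^{1/4})/\sqrt k$.

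By (24), $\|r\|^2$ varies by only $O(\theta)$ within a window, and it is bounded away from zero. So for small $\theta$, (19) shows that throughout window $i$

$$\|A^Tr\|_\infty^2\ge(1+\mu/2)\,g(\|r_i\|^2)/k. \tag{26}$$

**Step 5: few selections are stray.** We bound

$$\Sigma=\sum_i\frac{\|A_{S_i}^Tr_i\|^2+\|A_{E_i}^Tr_i\|^2}{g(\|r_i\|^2)}$$

in two ways. In a good window, $A_{W_i}^Tr_i=H_ih^i$ is within $\eta^2\|h^i\|$ of $h^i$. Also $\sum_i\|h^i\|^2=O(1)$, since $(h^i)^TH_ih^i$ is the decrease of $\|r\|^2$ in window $i$. Lemma 9 with $G=S_i\cup E_i$, together with (26), therefore gives

$$\Sigma\ge(1+\mu/2)\,\omega-O(\eta).$$

For an upper bound, $g(\lambda)\ge\tau\lambda$ and (22) show that the terms with $E_i$ contribute at most $|E|/k+O(\epsilon)$. For the terms with $S_i$, use $g(\lambda)\ge\lambda^2$, (24), (25) and Minkowski's inequality. The square root of their contribution is at most

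$$(1+O(\sqrt\theta))\sqrt{|S'|/k}+O(\sqrt\theta)\Big(\sum_i\|A_E^TA_{S_i}\|^2\Big)^{1/2}+O(\epsilon\sqrt p).$$

By (23) this is $\sqrt{|S'|/k}+O(\theta)$. Hence $\Sigma\le\omega+O(\theta^{3/2})$.

The two bounds give $\mu\omega=O(\theta^{3/2})$, so $\omega<\theta$ when $\theta$ is small. The run therefore lasted at least $f-2\sqrt\theta k$ steps, and (18) follows from (19) and (24). ∎

To prove Part 2 of Theorem 2, use continuity to choose $s\in(c-1,c)$ with $\gamma<\gamma^{omp}(1+s)$. Apply Lemma 10 with $s-3\sqrt\theta>c-1$ and $s+\theta<c$. Within $\lceil ck\rceil$ steps OMP makes more than $\lceil ck\rceil-k$ false selections, so it misses an index of $S$. ∎

### 3.5 Theorem 3

Once the decoys have made the residual small, the true columns are selected little more often than any others. We prove this by comparison with an exchangeable model.

Put $u=\min(\nu/2,\tau/50,1/10)$, and choose $s$ with $e^{-\tau s}\le\tau/100$. Lemma 10 applies because $\gamma<\gamma_*\le\gamma^{omp}(1+s)$. Take $\theta\le u/2$ small enough that (18) gives $\|P_Ty\|^2\le\tau/50$. Only finitely many vectors $x$ are under consideration, so almost surely no tie occurs while the residual is nonzero.

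Fix a transversal $(S,F)$, a set $T$ with $|T\setminus F|<\theta k$, and a set $U\subset S\setminus T$ of size $\lceil uk\rceil$. Let $r=P_TAx$. Define a *restricted run* that starts from $T$, may not select indices in $S\setminus U$, and halts at a tie or a zero residual. Let $\mathcal B$ be the event that it selects all of $U$. We claim that

$$\operatorname{Prob}(\mathcal B\mid y,A_F,A_T)\le e^{-nu\tau/6}\quad\text{whenever }\|r\|^2\le\tau/50. \tag{27}$$

The restricted run depends only on $r$ and on the available projected columns $P_Ta_j$. Under the conditioning, those indexed outside $S\cup F\cup T$ are independent $\mathcal N(0,P_T/n)$ vectors. Those indexed by $S\setminus T$ have this same law conditioned on $\sum_jx_jP_Ta_j=r$.

Introduce a reference law under which the projected columns in $U$ are also independent $\mathcal N(0,P_T/n)$ vectors. They are then exchangeable with at least $N/2$ other columns. As at most $n$ columns are selected,

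$$\operatorname{Prob}_{\rm ref}(\mathcal B)\le(2n/N)^{|U|}=e^{-nu\tau/2+o(n)}.$$

Here we used $\log(N/n)\sim\ell$.

Let $Y$ be the density of the conditional law with respect to the reference law. Put $\sigma^2=\|x_{S\setminus T}\|^2\ge0.9$ and $\kappa=\|x_U\|^2/\sigma^2\le2u$. Let $\phi_v$ denote the $\mathcal N(0,v)$ density. By Bayes' formula, $Y$ is a product of factors $\phi_{1-\kappa}(a-b)/\phi_1(a)$, one for each vector of an orthonormal basis of the range of $P_T$. In each factor, $a$ and $b$ are the corresponding coordinates of $\sqrt n\,r/\sigma$ and $\sqrt n\,P_TAx_U/\sigma$. A Gaussian integral gives

$$\int\phi_\kappa(b)\frac{\phi_{1-\kappa}(a-b)^2}{\phi_1(a)^2}\,db=\frac{e^{\kappa a^2/(1+\kappa)}}{\sqrt{1-\kappa^2}}.$$

Hence
$$\mathbb E_{\rm ref}Y^2\le\exp\big(n\kappa^2+n\kappa\|r\|^2/\sigma^2\big)\le e^{0.16\,nu\tau},$$
and the Cauchy–Schwarz inequality gives (27).

We now take a union bound. There are $e^{n\tau(1+s)/2+o(n)}$ transversals. For each one, the event (17) is determined by $y$ and $A_F$, and by (7) it has probability at most $e^{-n\tau(1+s)/2+O(\theta n)}$. For each transversal there are $e^{\theta k\ell+O(k)}=e^{O(\theta n)}$ choices of $(T,U)$. So the probability that some choice satisfies (17), $\|r\|^2\le\tau/50$ and $\mathcal B$ is at most

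$$\exp\big(O(\theta n)-nu\tau/6\big).$$

This is exponentially small when $\theta$ is small enough.

Finally take $S$, $F$ and $T$ from Lemma 10. Suppose OMP later selected $\lceil uk\rceil$ further indices of $S$, and let $U$ consist of the first $\lceil uk\rceil$ of them. The actual and restricted runs agree until all of $U$ has been selected, so $\mathcal B$ would occur. With overwhelming probability this does not happen. Thus fewer than $\theta k+\lceil uk\rceil\le\nu k$ indices of $S$ are ever selected. ∎

### 3.6 Theorem 4

The hypotheses give $N\ge k^2$ eventually, so $\log N\le2\ell$ and $n\asymp k^2\log N$. Standard Gaussian tail bounds and a union bound give, with probability tending to one,

$$\max_{i,j}|(A^TA-I)_{ij}|=O(1/k),\qquad \max_{|J|\le2k}\|A_J^TA_J-I\|=o(1). \tag{28}$$

**Part 1: recovery.** Suppose some $x$ is not recovered in $k+t$ steps. Then OMP makes $t+1$ false selections, forming a set $F$, while part of the support is still unselected. Let $S$ be a set of size $k$ that contains the support and is disjoint from $F$.

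When $j\in F$ is selected, the residual is $r=Av$ with $v\ne0$ supported on $(S\cup F)\setminus\{j\}$. It is orthogonal to the selected columns, so $\|r\|^2\le\sqrt k\,\|v\|\,|\langle a_j,r\rangle|$. By (28), $\|r\|^2=(1+o(1))\|v\|^2$ and
$$|\langle a_j,r\rangle|\le(\|A_S^Ta_j\|+O(1/k))\|v\|.$$
Summing the resulting bounds over $j\in F$ gives

$$\|A_S^TA_F\|_F^2\ge(1-o(1))(t+1)/k. \tag{29}$$

Fix disjoint $S$ and $F$, and condition on $A_F$ with $\|A_F\|=1+o(1)$. Then $n\|A_S^TA_F\|_F^2$ is stochastically dominated by $(1+o(1))\chi^2_{(t+1)k}$. It exceeds $2(1+\epsilon)k\ell$ with probability at most $e^{-(1+\epsilon-o(1))k\ell}$. There are at most $e^{(1+o(1))k\ell}$ pairs $(S,F)$. So if $\gamma'>2/(t+1)$, then with probability tending to one no pair satisfies (29).

**Part 2: failure.** Let $\gamma'<2/(t+1)$ and $F=\{1,\dots,t+1\}$. Call $i\notin F$ *eligible* if $\langle a_i,a_j\rangle\ge(1+\epsilon)/k$ for all $j\in F$. Given $A_F$ with Gram matrix $I+o(1)$, these events are independent. For small $\epsilon$, each has probability

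$$\exp\big(-(1+o(1))(t+1)(1+\epsilon)^2\gamma'\ell/2\big)\ge(k/N)^{1-\epsilon}.$$

With probability tending to one there are at least $k$ eligible indices. Let $S$ consist of the first $k$, and let $x$ be its indicator vector.

The set $S$ depends only on the components of the columns in the range of $A_F$. Hence the vectors $P_Fa_i$, $i\notin F$, remain independent Gaussians. Since $k\log N/n\to0$, with probability tending to one
$$\langle P_Fa_i,P_Fy\rangle=\mathbf 1_{\{i\in S\}}+o(1)\quad\text{uniformly in }i\notin F.$$

By (28), $\|(I-P_F)a_i\|=O(1/k)$ for $i\notin F$, and so $\|(I-P_F)y\|=O(1)$. For every $T\subset F$ we therefore have

$$|\langle a_i,P_Ty\rangle|\le1+o(1)\quad(i\notin F),\qquad \langle a_j,P_Ty\rangle\ge1+\epsilon-o(1)\quad(j\in F\setminus T).$$

The first $t+1$ selections are thus false, and $k+t$ steps do not recover $x$. ∎
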